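# A CRITICAL DIMENSION FOR KERNEL BACKFITTING IN ADDITIVE MODELS WITH INTERACTIONS

Claude

*Autonomous unpublished manuscript*

We study local linear backfitting, with one bandwidth for all terms, in an additive model with second-order interactions and a positive Lipschitz design density on a cube. Let $r$ be the largest number of terms that share a regressor, and let $-\kappa$ be the infimum of the Fourier transform of the kernel. If $(r-1)\kappa>1$, the iteration is exponentially unstable with probability tending to one, for every such design and every fixed damping. For the full second-order model and the quartic kernel this happens from 26 regressors on. An example with dependent regressors shows that instability can persist when the identifying constraints are imposed at each step. With periodic or reflecting edges the threshold is sharp: if $(r-1)\kappa<1$, a sufficiently damped iteration converges, and for independent regressors so does the ordinary one. In the periodic case the same threshold governs the estimator. Below it, backfitting attains the bivariate rate for twice differentiable components. At or above it, no solution of the backfitting equations has noise of the usual order in both the fitted surface and its one-dimensional marginals.

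## 1. INTRODUCTION

A regression function of many variables can be estimated accurately only if it has some structure. In the model

$$Y=m(X)+\varepsilon,\qquad E(\varepsilon\mid X)=0, \tag{1}$$

with $X=(X_1,\dots,X_d)$, a common choice is

$$m(x)=c+\sum_{\alpha=1}^d m_\alpha(x_\alpha)+\sum_{\alpha<\beta}m_{\alpha\beta}(x_\alpha,x_\beta). \tag{2}$$

For twice differentiable components, splines estimate (2) at the optimal bivariate rate $n^{-1/3}$ in every fixed dimension (Stone, 1994).

Sperlich, Tjøstheim, and Yang (2002) develop a kernel theory for (2). They estimate the components by marginal integration and, following Linton (1997), add one local linear backfitting step. In their Section 4 they leave open how backfitting alone could produce a consistent estimator. The natural improvement of their procedure is to repeat the step until it settles, since the limit would no longer depend on a $d$-dimensional pilot estimate. We show that this has a dimension limit, set by the kernel.

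The mechanism is easy to describe. A wave $\cos(tx_1/h)$ passes through each of the $d$ smoothers that involve $x_1$, and each multiplies it by about $k=\hat K(t)$, the Fourier transform of the kernel. The backfitting equations for its $d$ amplitudes have matrix $(1-k)I+k\mathbf 1\mathbf 1^T$, which is singular at $k=-1/(d-1)$. The Epanechnikov and quartic kernels have transforms with negative values, so they reach this point once $d$ is large.

Two difficulties separate this calculation from a theorem. First, sample smoother matrices are not normal, so an approximate eigenvector need not indicate an eigenvalue. We use a trace formula instead, which holds for dependent regressors and is insensitive to the boundary. Second, the equations are nearly singular even below the threshold, because a smooth function of $x_1$ can be moved from one term to another at little cost. We use the fact that the sum of the terms satisfies a closed and well-conditioned population equation.

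Buja, Hastie, and Tibshirani (1989) prove convergence of backfitting for symmetric smoothers with spectrum in $[0,1]$, which local linear smoothers generally are not. Opsomer and Ruppert (1997), Opsomer (2000), and Xia (2009) treat kernel smoothers in purely additive models, where no regressor is shared. Hastie and Tibshirani (1990) discuss algorithms for interactions without an asymptotic theory. The smooth backfitting of Mammen, Linton, and Nielsen (1999) is a different algorithm, and our negative results do not apply to it. The closest phenomenon we know arises in boosting with a single kernel smoother, where stability depends on positive definiteness of the kernel (Di Marzio and Taylor, 2008; Cornillon, Hengartner, and Matzner-Løber, 2011). There any negative value of $\hat K$ causes instability and no critical dimension appears. In the proofs we adapt the moment method of Kac, Murdock, and Szegő (1953) and use the energy argument of Reich (1949) and Ostrowski (1954).

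Section 2 defines the algorithm. Section 3 proves instability above the threshold, and Section 4 proves convergence below it. Section 5 treats the resulting estimator. All proofs are in the Appendix.

## 2. THE MODEL AND THE ALGORITHM

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent observations from (1). We allow any selection of terms. Thus $\mathcal J$ is an ordered family of $J\ge2$ distinct subsets of $\{1,\dots,d\}$, each with one or two elements, whose union is $\{1,\dots,d\}$, and

$$m(x)=c+\sum_{j\in\mathcal J}m_j(x_j),\qquad x_j=(x_\alpha)_{\alpha\in j}.$$

Put

$$r_\alpha=\#\{j\in\mathcal J:\alpha\in j\},\qquad r=\max_\alpha r_\alpha .$$

A purely additive model has $r=1$, and the full model (2) has $r=d$. The model is fixed as $n\to\infty$. We make the following assumptions.

(A1) The kernel $K$ is a symmetric Lipschitz probability density that vanishes outside $[-1,1]$.

(A2) The bandwidth satisfies $h\to0$ and $nh^4/\log n\to\infty$.

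(A3) $X$ has a density $\varphi$ on $[0,1]^d$ that is Lipschitz and bounded away from zero.

Assumption (A2) admits bandwidths of order $n^{-1/5}$ and $n^{-1/6}$. We write $\varphi_j$ for the density of $X_j$ and define

$$\hat K(t)=\int K(u)\cos(tu)\,du,\qquad \kappa=-\inf_t\hat K(t)\in[0,1).$$

Let $S_j$ be the local linear smoother in $x_j$ with product kernel and bandwidth $h$. It maps a vector in $\mathbb R^n$ to a function of $x_j$. Evaluation at the design points makes it an $n\times n$ matrix. We consider three edge rules.

- The *plain* rule is the usual local linear fit on the cube.
- The *periodic* rule takes differences modulo one. In this case (A3) is required on the torus.
- The *reflecting* rule copies each observation to the points $(\pm X_{i1},\dots,\pm X_{id})$ and smooths with period two.

The centered smoother is $S_j^\circ=(I-\mathbf 1\mathbf 1^T/n)S_j$. Fix $\theta\in\{0,1\}$ and a step size $\omega\in(0,1]$. One sweep of the algorithm runs through $\mathcal J$ in order and sets

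$$f_j^{\rm new}=(1-\omega)f_j+\omega S_j^\circ\Big(Y-\sum_{j'<j}\{\theta f_{j'}^{\rm new}+(1-\theta)f_{j'}\}-\sum_{j'>j}f_{j'}\Big). \tag{3}$$

Ordinary backfitting is the case $\theta=\omega=1$. Up to constants, the step of Sperlich et al. (2002) is one sweep with $\theta=0$ and $\omega=1$. In all cases the fixed points and the associated fit are given by

$$\hat f_j=S_j^\circ\Big(Y-\sum_{j'\ne j}\hat f_{j'}\Big),\qquad \hat m=\bar Y+\sum_j\hat f_j. \tag{4}$$

Let $O$ be the block matrix with $(j,j')$ block $S_j^\circ$ for $j\ne j'$ and zero diagonal blocks, and let $N$ be its lower triangular part. The linear part of (3) is

$$T=I-\omega(I+\omega\theta N)^{-1}(I+O). \tag{5}$$

If the spectral radius $\rho(T)$ is less than one, the iterates converge from every start to the unique solution of (4). If $\rho(T)>1$, they diverge exponentially from almost every start. We abbreviate "with probability tending to one" by whp.

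## 3. INSTABILITY ABOVE THE CRITICAL DIMENSION

### 3.1. The Unconstrained Algorithm

THEOREM 1. *Assume (A1)–(A3) and $(r-1)\kappa>1$. There is a number $\lambda>1$, depending only on $r,\kappa,\theta,\omega$, such that under each edge rule and for every $\lambda'\in(1,\lambda)$,*

$$\rho(T)\ge\lambda'\quad\text{whp}.$$

*For $\theta=0$ we have $\lambda=1+\omega\{(r-1)\kappa-1\}$. For ordinary backfitting $\lambda=b^r$, where $b>1$ solves*

$$\kappa\,(b^{-1}+\dots+b^{-(r-1)})=1. \tag{6}$$

*Under the periodic and reflecting rules the design has whp the following further property. For every fixed start and Lebesgue almost every response vector, the vector $\hat m^{(t)}$ of fitted values after $t$ sweeps satisfies $\limsup_t|\hat m^{(t)}|^{1/t}\ge\lambda'$.*

The theorem includes independent regressors, so the instability is not caused by collinearity. Its last part shows that the divergence reaches the fitted values themselves. Table 1 gives the threshold for three kernels, with $\kappa$ evaluated numerically. For the Epanechnikov kernel and $d=20$, equation (6) gives a growth factor of about 2.9 per sweep.

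TABLE 1. The threshold in the full model (2)

| Kernel | $\hat K(t)$ | $\kappa$ | $(d-1)\kappa>1$ for |
|---|---|---|---|
| Epanechnikov | $3(\sin t-t\cos t)/t^3$ | 0.0862 | $d\ge13$ |
| Quartic | $15\{(3-t^2)\sin t-3t\cos t\}/t^5$ | 0.0411 | $d\ge26$ |
| Triangular | $2(1-\cos t)/t^2$ | 0 | no $d$ |

### 3.2. Imposing the Identifiability Conditions

Sperlich et al. (2002) identify an interaction by requiring it to integrate to zero against each of its two marginal distributions. Enforcing this at every step removes the univariate waves from the interaction terms, so one might expect it to restore stability. Let $\Pi_\alpha$ average a function over the empirical distribution of $X_\alpha$. The *constrained algorithm* replaces $S^\circ_{\alpha\beta}$ in (3) and (5) by $(I-\Pi_\alpha)(I-\Pi_\beta)S_{\alpha\beta}$.

THEOREM 2. *Consider the full model (2) under (A1), (A2), and any edge rule, and suppose that $(d-2)\kappa>1$. There is a positive, infinitely differentiable, periodic design density with uniform marginals for which the following holds. For every $\theta$ and $\omega$ there is $\lambda'>1$ such that the constrained algorithm has $\rho(T)\ge\lambda'$ whp.*

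In the worst case over designs, the constraints therefore postpone the instability of Theorem 1 by at most one dimension.

## 4. CONVERGENCE BELOW THE CRITICAL DIMENSION

We return to the unconstrained algorithm and show that the threshold in Theorem 1 cannot be lowered.

THEOREM 3. *Assume (A1)–(A3), the periodic or the reflecting rule, and $(r-1)\kappa<1$. Then $\rho(T)<1$ whp in each of the following cases:*

(a) *$\theta=0$ and $\omega<2/J$;*

(b) *$\theta=1$ and $\omega\le\omega_0$, where $\omega_0>0$ depends on $\varphi$, $K$, and $\mathcal J$ but not on $n$;*

(c) *$\theta=1$, $\omega\in(0,1]$ is arbitrary, and the regressors are independent.*

Theorems 1 and 3(c) give the following characterization.

COROLLARY 1. *Assume (A1)–(A3), independent regressors, and the periodic or the reflecting rule. Ordinary backfitting of the full model has $\rho(T)<1$ whp in every fixed dimension if and only if $\hat K\ge0$.*

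Remark 1. We do not prove convergence under the plain rule, or for undamped ordinary backfitting with dependent regressors. In those cases instability might begin in a lower dimension. All our results use a common bandwidth, as does the backfitting step in Theorem 5 of Sperlich et al. (2002). They do not cover different bandwidths for different terms.

## 5. STATISTICAL PROPERTIES OF THE SOLUTION

This section uses the periodic rule and one more assumption.

(A4) The components $m_j$ are twice continuously differentiable on the torus, and $\sigma^2(x)=E(\varepsilon^2\mid X=x)$ is bounded.

Let $\|g\|$ be the $L^2$ norm of $g-\int g$. For a function $g$ on the torus, put $E_\alpha g(y)=E\{g(X)\mid X_\alpha=y\}$, where $X$ is independent of the sample. With independent regressors, $E_\alpha\hat m$ is the marginal integral of the fit, that is, the estimated main effect up to a constant.

THEOREM 4. *Assume (A1)–(A4), the periodic rule, and $(r-1)\kappa<1$. Then (4) has a unique solution whp, and*

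$$\|\hat m-m\|_{L^2}=O_p\{h^2+(nh^2)^{-1/2}\}. \tag{7}$$

*Let $\hat v$ be the stochastic part of $\hat m$, that is, the fit to the responses $\varepsilon_1,\dots,\varepsilon_n$. Then*

$$\Big\|\hat v-\sum_jS_j\varepsilon\Big\|=o_p\{(nh^2)^{-1/2}\},\qquad \|E_\alpha\hat v-V_\alpha\|=o_p\{(nh)^{-1/2}\}. \tag{8}$$

*Here $V_\alpha(y)=n^{-1}\sum_iL_h(y-X_{i\alpha})\varepsilon_i/\varphi_\alpha(X_{i\alpha})$, and the periodic kernel $L_h$ has Fourier coefficients $\hat L(2\pi hl)$, $l\in\mathbb Z$, with*

$$\hat L=\frac{r_\alpha\hat K}{1+(r_\alpha-1)\hat K}. \tag{9}$$

*Moreover,*

$$nh\,E\|V_\alpha\|^2\to E\{\sigma^2(X)/\varphi_\alpha^2(X_\alpha)\}\,\frac1{2\pi}\int\hat L(t)^2\,dt. \tag{10}$$

With $h$ of order $n^{-1/6}$, (7) gives the rate $n^{-1/3}$. Pure backfitting is thus consistent and rate optimal below the threshold, also for dependent regressors.

At the bivariate scale the noise is that of the oracle smoothers, which know all other terms. At the univariate scale it is not. The oracle has (10) with $\hat K$ in place of $\hat L$, and $\int\hat L^2>\int\hat K^2$ whenever $r_\alpha\ge2$. This compares variances at the same bandwidth and says nothing about bias.

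The denominator of (9) first vanishes at the threshold. The last theorem shows that from there on the difficulty lies in the equations, so that a different solver does not remove it.

THEOREM 5. *Assume (A1)–(A4) and the periodic rule. Let $m$ be constant, $E\varepsilon^2>0$, and $(r_\alpha-1)\kappa\ge1$. For every $M<\infty$, whp no solution of (4) satisfies both*

$$\|\hat m-m\|\le M(nh^2)^{-1/2}\quad\text{and}\quad\|E_\alpha(\hat m-m)\|\le M(nh)^{-1/2}.$$

For pure noise, then, periodic backfitting attains both standard orders for all $\alpha$ if and only if $(r-1)\kappa<1$.

## REFERENCES

Buja, A., T. Hastie, & R. Tibshirani (1989) Linear smoothers and additive models. *Annals of Statistics* 17, 453–510.

Cornillon, P.-A., N. Hengartner, & E. Matzner-Løber (2011) Recursive Bias Estimation for Multivariate Regression Smoothers. arXiv:1105.3430.

Di Marzio, M. & C.C. Taylor (2008) On boosting kernel regression. *Journal of Statistical Planning and Inference* 138, 2483–2498.

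Hastie, T.J. & R.J. Tibshirani (1990) *Generalized Additive Models.* London: Chapman and Hall.

Kac, M., W.L. Murdock, & G. Szegő (1953) On the eigenvalues of certain Hermitian forms. *Journal of Rational Mechanics and Analysis* 2, 767–800.

Linton, O.B. (1997) Efficient estimation of additive nonparametric regression models. *Biometrika* 84, 469–473.

Mammen, E., O.B. Linton, & J.P. Nielsen (1999) The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. *Annals of Statistics* 27, 1443–1490.

Opsomer, J.D. (2000) Asymptotic properties of backfitting estimators. *Journal of Multivariate Analysis* 73, 166–179.

Opsomer, J.D. & D. Ruppert (1997) Fitting a bivariate additive model by local polynomial regression. *Annals of Statistics* 25, 186–211.

Ostrowski, A.M. (1954) On the linear iteration procedures for symmetric matrices. *Rendiconti di Matematica e delle sue Applicazioni* 14, 140–163.

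Reich, E. (1949) On the convergence of the classical iterative method of solving linear simultaneous equations. *Annals of Mathematical Statistics* 20, 448–451.

Simon, B. (2005) *Trace Ideals and Their Applications*, 2nd ed. Providence: American Mathematical Society.

Sperlich, S., D. Tjøstheim, & L. Yang (2002) Nonparametric estimation and testing of interaction in additive models. *Econometric Theory* 18, 197–251.

Stone, C.J. (1994) The use of polynomial splines and their tensor products in multivariate function estimation. *Annals of Statistics* 22, 118–171.

Xia, Y. (2009) A Note on the Backfitting Estimation of Additive Models. arXiv:0903.3470.

## APPENDIX

The letters $c,C$ denote positive nonrandom constants that do not depend on $n$. Points and frequencies carry the maximum norm. We write $P$ for the law of $X$, $P_n$ for the empirical measure, and $\|\cdot\|_n$ for the norm of $L^2(P_n)$. Further, $K_h(x_j-u_j)=\prod_{\alpha\in j}h^{-1}K\{(x_\alpha-u_\alpha)/h\}$ and $\partial_A=\prod_{\alpha\in A}\partial/\partial x_\alpha$.

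We use two standard facts (Simon, 2005). The eigenvalues of a Hilbert–Schmidt operator $G$ satisfy $\sum|\lambda_i|^2\le\|G\|_{HS}^2$ (Weyl). The trace of a trace class operator is the sum of its eigenvalues (Lidskii).

By (5), the eigenvectors of $T$ with eigenvalue $1+\omega\zeta$ are the null vectors of

$$A(\zeta)=I+O+\zeta(I+\omega\theta N).$$

The set $Z_\omega=\{\zeta:|1+\omega\zeta|\ge1\}=\{\zeta:2\operatorname{Re}\zeta+\omega|\zeta|^2\ge0\}$ increases with $\omega$. Hence $|1+\zeta|\ge1$ and $1+|\zeta|\le3|1+\zeta|$ on $Z_\omega$.

The reflecting rule reduces to the periodic one in Lemmas A1 and A6 and in Theorem 3. Give the coordinates of each $X_i$ independent random signs. The result is an i.i.d. sample with a positive Lipschitz density on the torus of period two, and its coordinates are independent if those of $X$ are. The reflected sample is the union of its $2^d$ mirror images, each an i.i.d. sample from the same density. Every probabilistic input to those proofs bounds a norm of an expression linear in $P_n-P$, so it passes to the union by the triangle inequality. An eigenvector for the original sample extends evenly to one for the union. We therefore do not treat reflection separately there.

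LEMMA A1. *Write $S_jy(x)=n^{-1}\sum_iW_j(x,X_i)y_i$. Whp, for all $x$ and $u$,*

$$|W_j(x,u)|\le Ch^{-|j|}1\{|x_j-u_j|\le h\}. \tag{A.1}$$

*Uniformly for $x_j\in[h,1-h]^{|j|}$,*

$$W_j(x,u)=\frac{K_h(x_j-u_j)}{\varphi_j(u_j)}\{1+\eta(x,u)\},\qquad|\eta(x,u)|\le Ch\{\Delta_h(x_j)+o_p(1)\}, \tag{A.2}$$

*where $\Delta_h$ is nonrandom, uniformly bounded, and tends to zero almost everywhere. Under the periodic rule (A.2) holds for all $x$, and $h^{|A|}\partial_AW_j$ satisfies (A.1) for every $A\subset j$.*

**Proof.** Put $v=(u_j-x_j)/h$, $z=(1,v^T)^T$, and $z_0=(1,0,\dots,0)^T$. Then $W_j=K_h(x_j-u_j)z^T\hat Q^{-1}z_0$, where $\hat Q(x)=P_n(K_hzz^T)$. Bernstein's inequality on a grid of polynomial size, together with Lipschitz continuity, gives

$$\sup_x|\hat Q-Q|=O_p[\{\log n/(nh^2)\}^{1/2}]=o_p(h),\qquad Q=E\hat Q.$$

The least eigenvalue of $Q$ is bounded below, because the window always contains a full orthant of the kernel's support. This proves (A.1).

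Let $a^Tz$ be a best uniform affine approximation to $1/\varphi_j(x_j+hv)$ on $|v|\le1$, and let $h\Delta_h(x_j)$ be its error. By (A3), $\Delta_h$ is bounded. It tends to zero wherever $\varphi_j$ is differentiable, which is almost everywhere by Rademacher's theorem. At interior points $Qa=z_0+O(h\Delta_h)$. Hence $\hat Q^{-1}z_0=a+O(h\Delta_h)+o_p(h)$, which gives (A.2).

The entries of $K_hzz^T$ are products of univariate functions that are Lipschitz at scale $h$. Whp every window contains at most $Cnh^{|j|}$ observations. The derivative bounds follow from the product rule and the formula for the derivative of an inverse matrix. ∎

Let $j$ be a set of at most two indices and let $\psi$ be Lipschitz. A random matrix with entries $n^{-1}w(X_i,X_{i'})$ has *type* $(j,\psi)$ if $w$ satisfies (A.1) whp and

$$h^{|j|}\{w(x,u)-K_h(x_j-u_j)\psi(u)\}\to0$$

in probability, uniformly for $x,u\in[\delta,1-\delta]^d$, for each $\delta>0$. Thus $S_j$ has type $(j,1/\varphi_j)$.

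LEMMA A2. *Let $G_t$ have type $(j_t,\psi_t)$ for $t=1,\dots,q$, where $q\ge2$ and indices are taken modulo $q$.*

(i) *Whp the operator norm of $G_1$ is at most $C$. If $|j_1\cap j_2|\le1$, then $\|G_1G_2\|_{HS}^2\le C/h$ whp.*

(ii) *If $\bigcap_tj_t=\emptyset$, then $\operatorname{tr}(G_1\cdots G_q)=O_p(1)$.*

(iii) *If $\bigcap_tj_t=\{\alpha\}$, then*

$$h\operatorname{tr}(G_1\cdots G_q)\xrightarrow{p}\frac1{2\pi}\int\hat K^q\cdot\int_\Lambda\prod_t(\psi_t\varphi)(x^{t+1}).$$

*Here $\Lambda$ is the set of $(x^1,\dots,x^q)$ with $x^t_{j_t}=x^{t+1}_{j_t}$ for all $t$. It carries Lebesgue measure, with one variable for each class of coordinates forced to be equal.*

**Proof.** The trace equals

$$\int\prod_tw_t(x^t,x^{t+1})\prod_tdP_n(x^t).$$

Fix a small $\delta$. For the variable $x^t$, partition the cube into boxes whose sides are of order $\delta h$ in the coordinates $j_{t-1}\cup j_t$ and of order $\delta$ in the others. At most four sides are short. By (A2) and Bernstein's inequality, the ratio of empirical to true probability tends to one in probability, uniformly over the boxes.

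Consider the envelope $\prod_th^{-|j_t|}1\{|x^t_{j_t}-x^{t+1}_{j_t}|\le4h\}$. Its Lebesgue integral factorizes over the $d$ coordinates. For a coordinate outside $\bigcap j_t$, the constraints form disjoint paths and contribute $O(1)$. For a coordinate in $\bigcap j_t$, they form a cycle and contribute $O(1/h)$. Confining one scalar variable to a set of length $O(\delta)$ multiplies the bound by $O(\delta)$.

The trace is therefore whp at most $Ch^{-|\cap j_t|}$ in absolute value. This uses only (A.1), which is preserved by transposition. It gives (ii) and, applied to $G_1G_2G_2^TG_1^T$, the Hilbert–Schmidt bound. The operator bound follows from the bounded absolute row and column sums.

In case (iii), replacing each $w_t$ by $K_h\psi_t$ changes the trace by at most $\{C\delta+o_p(1)\}/h$. On a product of boxes, the new integrand oscillates by at most $C\delta$ times the envelope. Replacing $P_n$ by $P$ therefore has the same cost. Finally, the measure $h\prod_tK_h(x^t_{j_t}-x^{t+1}_{j_t})\,dx^1\cdots dx^q$ converges weakly to $K^{*q}(0)$ times Lebesgue measure on $\Lambda$. Indeed, each path is an approximate identity, and the cycle has mass $K^{*q}(0)/h$ per unit length away from the boundary. Since $K^{*q}(0)=(2\pi)^{-1}\int\hat K^q$, letting $\delta\to0$ finishes the proof. ∎

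LEMMA A3. *Let $H$ be a bounded operator on a Hilbert space such that $G=I+H+H^*$ is nonnegative. If $\zeta\in Z_\omega$ and $e=Gf+\zeta(I+\omega H)f$, then $|\zeta|\|f\|\le2\|e\|$ in the norm of that space.*

**Proof.** For $\zeta\ne0$ we have $\operatorname{Re}(1/\zeta)\ge-\omega/2$. Hence

$$\operatorname{Re}\langle e/\zeta,f\rangle\ge-\tfrac\omega2\langle Gf,f\rangle+\|f\|^2+\tfrac\omega2\{\langle Gf,f\rangle-\|f\|^2\}\ge\tfrac12\|f\|^2.\qquad∎$$

**Proof of Theorem 1.** (i) *The trace formula.* Put

$$U=T-(1-\omega)I=-\omega(I+\omega\theta N)^{-1}\{(O-N)+(1-\omega\theta)N\}.$$

Since $N^J=0$, this is a polynomial in $-N$ and $-(O-N)$ with nonnegative coefficients and no constant term. For fixed $p$ it follows that

$$\operatorname{tr}(U^4T^p)=\sum(-1)^qc_{j_1\dots j_q}\operatorname{tr}(S^\circ_{j_1}\cdots S^\circ_{j_q}),\qquad c_{j_1\dots j_q}\ge0. \tag{A.3}$$

The sum is finite. It runs over words of length $q\ge4$ in which cyclically adjacent letters differ, so the letters of a word share at most one regressor. Because $S_j\mathbf 1=\mathbf 1$, a product of centered smoothers equals $I-\mathbf 1\mathbf 1^T/n$ times the uncentered product. Their traces differ by one.

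Each block of $U^2$ is a combination of products that begin with two different smoothers. Weyl's inequality and Lemma A2(i) give, whp and for all $p$,

$$|\operatorname{tr}(U^4T^p)|\le\rho(T)^p\|U^2\|^2_{HS}\le C\rho(T)^p/h. \tag{A.4}$$

Now fix $\alpha$ and condition on $X_\alpha=y$. For $j\ni\alpha$, let $\mathcal G_j$ be the space of square integrable functions of $X_{j\setminus\alpha}$ under the conditional law. If $j=\{\alpha\}$, this variable ranges over a one-point space. For $j\ne j'$, conditional expectation from $\mathcal G_{j'}$ to $\mathcal G_j$ has a transition density $p^y_{jj'}(u,u')$ with values in $[c,C]$.

For a word whose letters all contain $\alpha$, integrate out the unconstrained coordinates in Lemma A2(iii). The integral over $\Lambda$ becomes $\int_0^1\tau_y\,dy$, where

$$\tau_y=\int\prod_tp^y_{j_tj_{t+1}}(u_t,u_{t+1})\,du_1\cdots du_q\ge c. \tag{A.5}$$

For the inequality, bound one factor from below and integrate the others in turn. The constant does not depend on the word. The number $\tau_y$ is the trace of the corresponding product of conditional expectations.

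Let $O^y$ act on $\bigoplus_{j\ni\alpha}\mathcal G_j$, with these conditional expectations as off-diagonal blocks and zero diagonal blocks, and let $N^y$ be its lower part. Then $O^y=N^y+N^{y*}$ and $\|O^y\|_{HS}\le C$. Also $I+O^y\ge0$, since its quadratic form is the squared norm of $\sum_jf_j$. Define $T^y(k)$ and $U^y(k)$ as $T$ and $U$, with $(kO^y,kN^y)$ in place of $(O,N)$. Lemma A2, applied to each word in (A.3), yields

$$h\operatorname{tr}(U^4T^p)\xrightarrow{p}\ell_p=\sum_\alpha\int_0^1\frac1{2\pi}\int\operatorname{tr}\{U^y(k)^4T^y(k)^p\}\big|_{k=\hat K(t)}\,dt\,dy. \tag{A.6}$$

(ii) *A lower bound for $\ell_p$.* Let $p$ be even, and first let $k\in[0,1]$. If $\theta=0$, the two operators are self-adjoint and commute, so the integrand is nonnegative. If $\theta=1$, Lemma A3 with $G=I+kO^y\ge0$ shows that $T^y(k)$ has no eigenvalue outside the closed unit disc. By the theorems of Lidskii and Weyl, the integrand is then at least $-\|U^y(k)\|^4_{HS}\ge-Ck^4$. The region $\hat K\ge0$ thus contributes at least $-C$, uniformly in $p$.

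Now let $k=-a<0$. Every word contributes a nonnegative amount, which increases with $a$. Choose $\alpha$ with $r_\alpha=r$. Let $T_a$ and $U_a$ be the $r\times r$ matrices obtained from (5) with $r$ terms when every smoother is replaced by the number $-a$. They have nonnegative entries. By (A.5) the integrand is at least $c\operatorname{tr}(U_a^4T_a^p)$. For $0<a<\kappa$ the set $\{\hat K\le-a\}$ has positive measure, so

$$\ell_p\ge c_a\operatorname{tr}(U_a^4T_a^p)-C. \tag{A.7}$$

Let $\lambda_i$ be the eigenvalues of $T_a$ and $\lambda(a)$ its Perron root, and suppose that $\lambda(a)>1$. The function

$$\sum_{\nu\ge0}z^\nu\operatorname{tr}(U_a^4T_a^{2\nu})=\sum_i\frac{(\lambda_i-1+\omega)^4}{1-z\lambda_i^2}$$

has a pole at $\lambda(a)^{-2}$, because the numerators belonging to $\lambda_i=\pm\lambda(a)$ are positive. Hence (A.7) gives $\limsup\ell_p^{1/p}\ge\lambda(a)$ along the even $p$ with $\ell_p>0$. Fix one sufficiently large such $p$ and let $n\to\infty$ in (A.4) and (A.6). This proves $\rho(T)\ge\lambda'$ whp for any $\lambda'<\lambda(a)$.

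Put $\lambda=\lambda(\kappa)$. Since $\lambda(a)$ is continuous, it remains to evaluate this number. For the $r\times r$ system with $a=\kappa$, the polynomial $\det A(\zeta)$ is monic and

$$\det A(0)=(1+\kappa)^{r-1}\{1-(r-1)\kappa\}<0.$$

It therefore has a positive root, so $\lambda>1$. For $\theta=0$ the vector $\mathbf 1$ is a positive eigenvector, with the stated eigenvalue. For $\theta=\omega=1$, equation (6) shows that $(b,\dots,b^r)$ is a positive eigenvector with eigenvalue $b^r$.

(iii) *The fitted values.* Under the periodic and reflecting rules, (A.2) shows that every $S_j$ is whp a stochastic matrix. Hence $\rho(S_j^\circ)\le1$. Let $\mu=1+\omega\zeta$ be an eigenvalue of $T$ with $|\mu|\ge\lambda'$. Then $|1+\zeta|>1$.

Write $\mathbf Sy=(S_j^\circ y)_j$ and $\Sigma f=\sum_jf_j$. The matrix $A(\zeta)-\mathbf S\Sigma$ is block triangular with invertible diagonal blocks $(1+\zeta)I-S_j^\circ$. Consequently every right null vector $f\neq0$ of $A(\zeta)$ has $\Sigma f\ne0$, and every left null vector $u\ne0$ has $u^T\mathbf S\ne0$.

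The increments of the iteration are $T^tD$, where $D=\omega(I+\omega\theta N)^{-1}\{\mathbf SY-(I+O)f^{(0)}\}$. The left eigenvector $u^T(I+\omega\theta N)$ of $T$ annihilates $D$ only for $Y$ in a proper affine subspace. For all other $Y$, the function $(zI-T)^{-1}D$ has a pole at $\mu$. Its leading Laurent coefficient is an eigenvector, which $\Sigma$ does not annihilate. Thus the rational function $\sum_tz^{-t-1}\Sigma T^tD$ has a pole at $\mu$, and $\limsup|\Sigma T^tD|^{1/t}\ge|\mu|$. Since $\Sigma T^tD=\hat m^{(t+1)}-\hat m^{(t)}$, the claim follows. ∎

**Proof of Theorem 2.** Choose a smooth periodic $g$ with $|g|<1$, $\int g=0$, and $(d-2)\kappa\int g^2>1$. Put

$$\varphi(x)=\tfrac12\prod_\alpha\{1+g(x_\alpha)\}+\tfrac12\prod_\alpha\{1-g(x_\alpha)\}.$$

Given a fair random sign $V$, the regressors are then independent with density $1+Vg$.

By Lemma A1 and the uniform consistency of kernel density estimates in the interior, $\Pi_\beta S_{\alpha\beta}$ has type $(\{\alpha\},\varphi_\beta/\varphi_{\alpha\beta})$. Likewise, $\Pi_\alpha\Pi_\beta S_{\alpha\beta}$ and $\Pi_\alpha S_\alpha$ have types with empty index set. Expand each constrained smoother into these terms. Lemma A2 shows that (A.4) still holds. It also shows that only words whose letters share some $\alpha$ survive in the limit. In such a word the letter $\{\alpha,\beta\}$ contributes $S_{\alpha\beta}-\Pi_\beta S_{\alpha\beta}$, and the letter $\{\alpha\}$ contributes $S_\alpha$.

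For each of these factors, of type $(j,\psi)$ say, $\psi\varphi$ integrates to one over the coordinates outside $j$. A factor with index set $\{\alpha\}$ cuts the cycle in all coordinates other than $\alpha$. Successive integration then shows that the integral over $\Lambda$ equals one for every product containing such a factor. Summing with signs, a word that contains the letter $\{\alpha\}$ gives zero, and a word of pairs gives $\int(\tau_y-1)\,dy$.

Given $X_\alpha=y$, conditional expectation between two other regressors factors through $V$. So $\tau_y$ is the trace of the $q$th power of the two-state transition matrix $V\to X_\beta\to V$. Its eigenvalues are one and

$$\gamma(y)=\frac{\operatorname{Var}\{E(V\mid X_\alpha,X_\beta)\mid X_\alpha=y\}}{\operatorname{Var}(V\mid X_\alpha=y)}\in[0,1].$$

Hence $\tau_y-1=\gamma(y)^q$. The function $\gamma$ is continuous and equals $\int g^2$ at a zero of $g$.

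Thus (A.6) holds with $T^y(k)$ equal to the $(d-1)\times(d-1)$ matrix in which every smoother is replaced by the number $k\gamma(y)$. Part (ii) of the preceding proof applies with $d-1$ in place of $r$ and $\kappa\int g^2$ in place of $\kappa$. ∎

**Proof of Theorem 3.** We work with complex functions on the torus. Let $\mathcal H_j$ consist of the square integrable functions of $x_j$. The sum $\mathcal H=\sum_j\mathcal H_j$ is the closed span of those exponentials $\chi_l(x)=\exp(2\pi i\,l^Tx)$ whose frequency $l$ is supported in some $j$. For $g=\sum g_l\chi_l\in\mathcal H$, put

$$\|g\|_\pm^2=\sum_{l\ne0}\min(1,h|l|)^{\pm2}|g_l|^2,\qquad\|g\|_*^2=\sum_l(w_l-1)|g_l|^2,\qquad w_l=\prod_\alpha(1+h^2l_\alpha^2).$$

Like $\|\cdot\|$, these seminorms ignore constants. For $\int g=0$,

$$\|g\|_-\asymp\|g\|+h^{-1}\|g\|_{H^{-1}},\qquad\|g\|_*\asymp\sum_{1\le|A|\le2}h^{|A|}\|\partial_Ag\|_{L^2}.$$

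Over the frequencies of $\mathcal H$ we have $\sum w_l^{-1}\le Ch^{-2}$. In particular, $\|g\|_*<\infty$ implies that the Fourier series of $g$ converges absolutely.

Let $\mathcal K$ be convolution with the $d$-variate product kernel. It multiplies $g_l$ by $k_l=k(hl)$, where $k(\xi)=\prod_\alpha\hat K(2\pi\xi_\alpha)$. By (A1),

$$-\kappa\le k_l\le1,\qquad1-k_l\asymp\min(1,h|l|)^2. \tag{A.8}$$

Let $E_j$ be conditional expectation given $X_j$, and define on $\mathcal H$

$$\Gamma=\sum_jE_j,\qquad B=I-\mathcal K+\mathcal K\Gamma.$$

These operators and the smoothers $S_j$ all map constants to constants. The proof uses three more lemmas.

LEMMA A4. (i) *The operators $E_j$, $E_\alpha$, and $\Gamma^{-1}$ are bounded on $\mathcal H$ in $\|\cdot\|$ and in $\|\cdot\|_-$, uniformly in $h$. Moreover $\|(E_\alpha\mathcal K-\mathcal KE_\alpha)g\|\le Ch\|g\|$.*

(ii) *If $(r-1)\kappa<1$ and $\omega<2/J$, then $(B+\zeta)^{-1}$ is bounded in both seminorms, uniformly over $\zeta\in Z_\omega$ and small $h$.*

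**Proof.** We first bound the inverses in $L^2(P)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|_P$. By splitting its Fourier series, any $s\in\mathcal H$ can be written as $\sum s_j$ with $s_j\in\mathcal H_j$ and $\sum\|s_j\|_P^2\le C\|s\|_P^2$. Therefore

$$\|s\|_P^2=\sum_j\langle E_js,s_j\rangle\le C\langle\Gamma s,s\rangle^{1/2}\|s\|_P.$$

Thus $c_0\le\Gamma\le J$ on $\mathcal H$ for some $c_0\in(0,1]$.

For a real continuous function $a$ that vanishes at infinity, let $[a]$ be the Fourier multiplier $a(hl)$. Its commutator with multiplication by a continuous function tends to zero in operator norm. For an exponential this follows from the uniform continuity of $a$, and in general from uniform approximation by trigonometric polynomials. Now $E_j=\varphi_j^{-1}I_j\varphi$, where the multiplier $I_j$ keeps the frequencies supported in $j$. Up to $o(1)$ in operator norm, $[a]$ is therefore self-adjoint in $L^2(P)$ and commutes with $\Gamma$.

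Let $k^+$ and $k^-$ be the positive and negative parts of $k$. Write $k=a_0^2-\sum_\alpha a_\alpha^2$ with

$$a_0=(k^+)^{1/2},\qquad a_\alpha(\xi)=\Big\{k^-(\xi)\,\xi_\alpha^2\Big/\sum_\beta\xi_\beta^2\Big\}^{1/2}.$$

These functions are continuous because $k^-$ vanishes near zero. If $\alpha\notin j$, then $I_j[a_\alpha]=0$, so $E_j[a_\alpha]=o(1)$. Only $r_\alpha$ of the projections in $\Gamma$ thus act on $[a_\alpha]s$ in the limit. Uniformly for $\|s\|_P=1$,

$$\langle Bs,s\rangle=1+\langle(\Gamma-I)[a_0]s,[a_0]s\rangle-\sum_\alpha\langle(\Gamma-I)[a_\alpha]s,[a_\alpha]s\rangle+o(1).$$

The explicit terms are real, and their sum is at least

$$1-(1-c_0)\|[a_0]s\|_P^2-(r-1)\sum_\alpha\|[a_\alpha]s\|_P^2-o(1).$$

Since $\|[a]s\|_P=\|[a](\varphi^{1/2}s)\|_{L^2}+o(1)$, Parseval's identity bounds this below by $c_1-o(1)$, where $c_1=\min\{c_0,1-(r-1)\kappa\}$. In the same way, $1+(J-1)k^++k^-\le J$ gives the upper bound $J+o(1)$. The numerical range of $B$ is thus within $o(1)$ of $[c_1,J]$. Under the conditions of (ii), this interval has positive distance from $-Z_\omega$. This bounds $(B+\zeta)^{-1}$ in $L^2$.

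Next suppose that an operator $G$ on $\mathcal H$ is bounded in $L^2$ and that its commutator with translation by $v$ has norm at most $C|v|$. Its adjoint for the Lebesgue inner product has the same two properties. Difference quotients show that the adjoint is bounded in $H^1$, so $G$ is bounded in $H^{-1}$ by duality. If $G$ preserves constants, it is then bounded in $\|\cdot\|_-$.

The commutator condition holds for $E_j$ and $E_\alpha$ because $\varphi$ is Lipschitz. It passes to $\Gamma$ and $B+\zeta$, and then to their bounded inverses. Finally, $\mathcal K$ is an average of translations by at most $h$, which gives the last claim of (i). ∎

For $f_j\in\mathcal H_j$ and $\zeta\in\mathbb C$, write

$$s=\sum_jf_j,\qquad v_j=\omega\theta\zeta\sum_{j'<j}f_{j'},\qquad F=\|s\|_-+\sum_j(\|f_j\|_++|\zeta|\|f_j\|_-).$$

LEMMA A5. *Suppose that, modulo constants,*

$$(1+\zeta)f_j+\mathcal KE_j(s-f_j+v_j)=e_j,\qquad j\in\mathcal J. \tag{A.9}$$

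(i) *In each case of Theorem 3, $F\le C\sum\|e_j\|_-$ for all $\zeta\in Z_\omega$ and small $h$.*

(ii) *For $\zeta=0$ and any value of $(r-1)\kappa$, $F\le C(\sum\|e_j\|_-+\|s\|)$.*

**Proof.** In case (a), summing (A.9) gives $(B+\zeta)s=\sum e_j$, so Lemma A4 bounds $\|s\|_-$. Next,

$$(1+\zeta-\mathcal K)f_j=e_j-\mathcal KE_js.$$

We have $|1+\zeta-k_l|\ge1-|k_l|\ge c(1-k_l)$, and hence also $|1+\zeta-k_l|\ge c|\zeta|$. Together with (A.8), this bounds the rest of $F$.

For (ii), write the summed equation as $\Gamma s=\sum e_j-(I-\mathcal K)(I-\Gamma)s$. By (A.8), $\|(I-\mathcal K)g\|_-\le C\|g\|$. Lemma A4(i) now bounds $\|s\|_-$, and the rest is as before.

In case (b), take $\omega\le1/J$, so that $Z_\omega\subset Z_{1/J}$. Apply case (a) with step size $1/J$ and right sides $e_j-\mathcal KE_jv_j$. The extra terms have $\|\cdot\|_-$ at most $C\omega F$, with $C$ independent of $\omega$. They are absorbed when $\omega$ is small.

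In case (c), let $g^{(2)}$ be the part of $g$ whose frequencies have two nonzero coordinates. By independence, $E_jf_{j'}$ depends on at most one variable when $j'\ne j$. Hence $(1+\zeta)f_j^{(2)}=e_j^{(2)}$, and $(1+|\zeta|)\|f_j^{(2)}\|_-\le3\|e_j\|_-$. After moving these parts to the right side, we may assume that each $f_j$ is a sum of univariate functions. Modulo constants, $E_j$ keeps a univariate function whose variable is in $j$ and deletes all others.

The system now splits over frequencies. At a frequency $l\neq0$ on the $\alpha$th axis, the coefficient vectors $f,e\in\mathbb C^{r_\alpha}$ satisfy

$$e=Gf+\zeta(I+\omega H)f,\qquad G=(1-k_l)I+k_l\mathbf 1\mathbf 1^T,$$

where $H$ is the strictly lower part of $G$. On $\mathbf 1$ the matrix $G$ has eigenvalue $1+(r_\alpha-1)k_l\ge c$, and on the orthogonal complement it has eigenvalue $1-k_l$. Lemma A3 gives $|\zeta||f|\le C|e|$, and therefore $|Gf|\le C|e|$. It follows that $(1-k_l)|f|+|\mathbf 1^Tf|\le C|e|$. Summing the squares with the weights of $\|\cdot\|_-$ completes the proof. ∎

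LEMMA A6. *Put $R_j=S_j-\mathcal KE_j$. Let $g=g_1+g_2$ with $g_1\in\mathcal H$ and $g_2\in\mathcal H_j$, and suppose that $\nu=\|g_1\|+\|g_1\|_*+\|g_2\|_*$ is finite. Uniformly in $g_1$ and $g_2$,*

$$\begin{aligned}\|R_jg\|_-&\le o_p(1)\,\nu,\\ \|R_jg\|&\le O_p\{h+(nh^4)^{-1/2}\}\,\nu,\\ \|E_\alpha R_jg\|&\le O_p\{h+(nh^3)^{-1/2}\}\,\nu.\end{aligned} \tag{A.10}$$

*For each fixed $\delta\in(0,1]$, whp and with $C$ independent of $\delta$,*

$$\|S_jg\|_*\le C(\|g_1\|+\|g_2\|_+)+C\delta(\|g_1\|_*+\|g_2\|_*). \tag{A.11}$$

**Proof.** We may take $\int g_1=\int g_2=0$. On a cube $D$ of side $a$ in the variables $x_j$, the fundamental theorem of calculus in each variable gives

$$a^{|j|}\sup_D|g|^2\le C\sum_{A\subset j}a^{2|A|}\int_D|\partial_Ag|^2.$$

Take a partition with $a\asymp\delta h$. Whp each of its cells has $P_n(D)\le Ca^{|j|}$. Splitting a function in $\mathcal H$ according to the supports of its frequencies, we obtain

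$$\|g\|_n\le C(\|g\|_{L^2}+\delta\|g\|_*). \tag{A.12}$$

The same inequality and Poincaré's inequality show that the local oscillation $\sup_{|u-x|\le h}|g_2(u)-g_2(x)|$ has $L^2$ norm at most $C\|g_2\|_*$.

Lemma A1 and the Cauchy–Schwarz inequality give $\|S_jy\|_*\le C\|y\|_n$. For $A\neq\emptyset$ the weights $\partial_AW_j(x,X_i)$ sum to zero, so the oscillation bound gives $\|S_jg_2\|_*\le C\|g_2\|_*$. Apply the second bound to the part of $g_2$ with $h|l|\le1$, on which $\|\cdot\|_*\le C\|\cdot\|_+$. Apply the first bound and (A.12) to the rest of $g_2$ and to $g_1$. This proves (A.11).

For (A.10), put $G_x(u)=g_1(u)+g_2(u)-g_2(x)$ and $\tilde W(x,u)=K_h(x_j-u_j)/\varphi_j(u_j)$. Since $R_j1=0$,

$$R_jg(x)=P_n\{\tilde W(x,\cdot)\eta(x,\cdot)G_x\}+(P_n-P)\{\tilde W(x,\cdot)G_x\}.$$

By (A.2), (A.12), and the oscillation bound, the first term is at most $h\{\Delta_h(x_j)+o_p(1)\}$ times a function of $L^2$ norm at most $C\nu$. Its $L^2$ norm is thus $O_p(h)\nu$. In one or two dimensions $L^{4/3}$ embeds in $H^{-1}$. By Hölder's inequality its $\|\cdot\|_-$ is at most $C\{h+\|\Delta_h\|_{L^4}+o_p(1)\}\nu=o_p(1)\nu$.

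The second term is linear in $(g_1,g_2)$. Put $a_l=1$ for the input $(\chi_l,0)$ and $a_l=\min(1,h|l|)$ for the input $(0,\chi_l)$. For either input the term is a centered average of $n$ independent functions $Z$ of $x_j$. Each is supported in a cube of side $2h$ and bounded by $Ca_lh^{-|j|}$. Such a function satisfies

$$\|Z\|_-^2\le Ca_l^2h^{-2}\log(1/h),\qquad\|Z\|^2\le Ca_l^2h^{-2},\qquad\|E_\alpha Z\|^2\le Ca_l^2h^{-1}. \tag{A.13}$$

For the first bound, estimate the Fourier coefficients up to frequency $1/h$ by $\|Z\|_{L^1}$, and the remaining ones by Parseval's identity.

We have $\sum w_l^{-1}\le Ch^{-2}$ and $\min(1,h|l|)^2/(w_l-1)\le2/w_l$. Apply the Cauchy–Schwarz inequality over $l$. In each of the three seminorms, the square of the second term is at most $\nu^2$ times a random variable that does not depend on $g_1,g_2$. The expectations of these variables are at most $C\log(1/h)/(nh^4)$, $C/(nh^4)$, and $C/(nh^3)$, respectively. With (A2) this proves (A.10). ∎

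PROPOSITION A1. *Put $F_*=(1+|\zeta|)\sum\|f_j\|_*$. In each case of Theorem 3 the following holds whp. If $\zeta\in Z_\omega$, $F_*<\infty$, and, modulo constants,*

$$(1+\zeta)f_j+S_j(s-f_j+v_j)=e_j,\qquad j\in\mathcal J, \tag{A.14}$$

*then*

$$F+F_*\le C\sum_j(\|e_j\|_-+\|e_j\|_*).$$

*For $\zeta=0$ and any value of $(r-1)\kappa$, the same holds with $C\|s\|$ added on the right.*

**Proof.** Use Lemma A6 with $g_1=s+v_j$ and $g_2=-f_j$. Since $1+|\zeta|\le3|1+\zeta|$, (A.14) and (A.11) give

$$F_*\le C\sum\|e_j\|_*+CF+C\delta F_*.$$

Fix $\delta$ with $C\delta\le1/2$. Next, (A.14) is (A.9) with right sides $e_j-R_j(g_1+g_2)$. Lemma A5 and (A.10) give

$$F\le C\sum\|e_j\|_-+o_p(1)(F+F_*),$$

with the additional term $C\|s\|$ in the last case. Combining the two inequalities proves the claim. ∎

To finish the proof of Theorem 3, let $A(\zeta)f=0$ with $\zeta\in Z_\omega$. Then $f_j=-(1+\zeta)^{-1}S_j^\circ(s-f_j+v_j)$. This formula extends $f_j$ to a function in $\mathcal H_j$ with sample mean zero and $\|f_j\|_*<\infty$. The extensions satisfy (A.14) with $e_j=0$. By Proposition A1 they are constant, hence zero. Whp, therefore, $T$ has no eigenvalue of modulus at least one. ∎

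**Proof of Theorem 4.** Existence and uniqueness follow from Theorem 3(a). The errors $f_j=\hat f_j-m_j$ satisfy (A.14) with $\zeta=0$ and $e_j=(S_jm_j-m_j)+S_j\varepsilon$. By linearity we treat the two parts of $e_j$ separately. For each part, summation gives, modulo constants,

$$Bs=\sum_je_j-\sum_jR_j(s-f_j). \tag{A.15}$$

(i) *Bias.* Let $e_j=S_jm_j-m_j$. Taylor's formula and (A.1) give $\sup|e_j|=O_p(h^2)$, so $\|e_j\|_-=O_p(h)$. Also $\|e_j\|_*\le C\|m_j\|_*=O(h)$ whp. Hence $F+F_*=O_p(h)$. By (A.15), Lemma A4, and (A.10), $\|s\|=O_p\{h^2+(nh^2)^{-1/2}\}$.

(ii) *Noise.* Let $e_j=S_j\varepsilon$, so that $s=\hat v$ modulo constants. Put $b_n=\{\log(1/h)/(nh^2)\}^{1/2}$. Take expectations given the design and use Lemma A1 and (A.13). This gives $\|e_j\|_-=O_p(b_n)$ and $\|e_j\|+\|e_j\|_*=O_p\{(nh^2)^{-1/2}\}$. Hence

$$F+F_*=O_p(b_n). \tag{A.16}$$

By (A.10) and (A2), the last sum in (A.15) is $o_p\{(nh^2)^{-1/2}\}$ in $\|\cdot\|$. Moreover,

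$$(B-I)S_j\varepsilon=\mathcal K\sum_{j'\ne j}E_{j'}S_j\varepsilon.$$

Since $|j\cap j'|\le1$, (A.1) gives $\|E_{j'}W_j(\cdot,u)\|^2\le C/h$. The last display is therefore $O_p\{(nh)^{-1/2}\}$. Applying $B^{-1}$ to $B(s-\sum S_j\varepsilon)$ proves the first part of (8).

Parts (i) and (ii) give (7) modulo a constant. For the constant, let $g=\hat m-m-\int(\hat m-m)$. The Cauchy–Schwarz argument of Lemma A6 gives

$$|P_ng|\le C\|g\|+O_p\{(nh^2)^{-1/2}\}(\|g\|+\|g\|_*),$$

and $\|g\|_*=O_p(h+b_n)=o_p(1)$. Since $P_n(\hat m-m)=\bar\varepsilon=O_p(n^{-1/2})$, (7) follows.

(iii) *Marginals.* Apply $E_\alpha$ to (A.15) for the noise part, and put $\mu_n=(nh)^{-1/2}$. By (A2), both $hb_n$ and $(nh^3)^{-1/2}b_n$ are $o(\mu_n)$. So by (A.10) and (A.16), the terms $E_\alpha R_j(s-f_j)$ are $o_p(\mu_n)$. By Lemma A4(i), interchanging $E_\alpha$ and $\mathcal K$ also costs $o_p(\mu_n)$.

If $\alpha\in j$, then $E_\alpha E_j=E_\alpha$. If $\alpha\notin j$, the conditional density of $X_j$ given $X_\alpha$ is Lipschitz. Taking $\int s=0$, we get

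$$\|E_\alpha E_js\|\le C\|E_js\|_{H^{-1}}\le Ch\|s\|_-=o_p(\mu_n).$$

On the right side of (A.15), $E_\alpha W_j(\cdot,u)$ is bounded when $\alpha\notin j$, and these terms contribute $O_p(n^{-1/2})$. When $\alpha\in j$, (A.2) gives, uniformly,

$$E_\alpha W_j(\cdot,u)(y)=\frac{K_h(y-u_\alpha)}{\varphi_\alpha(u_\alpha)}\{1+O_p(h)\}.$$

The remainder depends only on the design, so it contributes $O_p(h\mu_n)$. Altogether, in $\|\cdot\|$,

$$\{I+(r_\alpha-1)\mathcal K\}E_\alpha s=\frac{r_\alpha}n\sum_i\frac{K_h(\cdot-X_{i\alpha})\varepsilon_i}{\varphi_\alpha(X_{i\alpha})}+o_p(\mu_n). \tag{A.17}$$

The multiplier on the left is at least $1-(r-1)\kappa>0$. Inverting it proves the second part of (8). Finally,

$$E\|V_\alpha\|^2=n^{-1}E\{\sigma^2(X)/\varphi^2_\alpha(X_\alpha)\}\sum_{l\ne0}\hat L(2\pi hl)^2.$$

The function $\hat L$ is continuous and $O(1/|t|)$, so the Riemann sums converge and (10) follows. ∎

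**Proof of Theorem 5.** Since $m$ is constant, every solution of (4) satisfies (A.14) with $\zeta=0$ and $e_j=S_j\varepsilon$. Suppose that $\|s\|\le M(nh^2)^{-1/2}$. The last statement of Proposition A1 gives (A.16), uniformly over such solutions. The derivation of (A.17) from (A.16) used no condition on $\kappa$, so (A.17) holds uniformly as well.

Because $(r_\alpha-1)\kappa\ge1$, there is $t_0>0$ with $1+(r_\alpha-1)\hat K(t_0)=0$. For a small fixed $\delta$, let

$$D=\{l\in\mathbb Z:|2\pi hl-t_0|\le\delta\},$$

so that $\#D\sim\delta/(\pi h)$. Since $|\hat K'|\le1$, on $D$ we have $|1+(r_\alpha-1)k_l|\le r_\alpha\delta$ and $|k_l|\ge1/(2r_\alpha)$.

Put $\xi_i=\varepsilon_i/\varphi_\alpha(X_{i\alpha})$ and $z_l=n^{-1}\sum_i\xi_i\overline{\chi_l(X_{i\alpha})}$. Expand $\sum_{l\in D}|z_l|^2$ as a double sum over observations. By the law of large numbers the diagonal equals $(\#D/n)\{E\xi_1^2+o_p(1)\}$. The rest has mean zero. Its second moment is at most $C\,\#D/n^2$, by Parseval's identity and the boundedness of $\sigma^2$. Hence

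$$\sum_{l\in D}|z_l|^2\ge c\delta\mu_n^2\quad\text{whp},$$

with $c$ independent of $\delta$.

The leading term on the right of (A.17) has Fourier coefficients $r_\alpha k_lz_l$. Projecting (A.17) onto the frequencies in $D$ therefore gives

$$r_\alpha\delta\,\|E_\alpha s\|\ge c\,\delta^{1/2}\mu_n-o_p(\mu_n).$$

For small enough $\delta$ this implies that whp $\|E_\alpha s\|>M\mu_n$ for all the solutions under consideration. ∎
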